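# How Much Can Branching Futures Save? A Sharp Lower Bound for Remaining-Length Distributions under a Call Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuations sampled from a prefix can teach a predictor how many tokens a language model has left to generate. In the analysis of BranD, $B$ direct continuations estimate a remaining-length CDF $F$ with squared error $A(F)/B$, where $A(F)$ is half the Gini mean difference. That analysis leaves open what could be gained by branching again inside the sampled paths and reusing them. We determine this gain when the model is accessed only by sampling and each continuation costs one call. For an explicit functional $\Psi$, every adaptive strategy with an unbiased estimate has error at least $\Psi(F)^2/B$, for every model and every budget. The constant is the best possible for every $F$, up to a shift of the lengths: we construct models on which it is approached as $B\to\infty$. The bound extends to BranD's shared predictor when no origin extends another. In that case it also holds for biased estimates in a local minimax sense, after a burn-in that does not depend on the number of prefixes. For log-concave lengths, branching saves at most 8.7% of the error, up to a rounding term. For power-law lengths capped at $C$, it can divide the error by a factor of order $\sqrt C/\log^3 C$.

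## 1 Introduction

Forecasts of the remaining output length help to schedule requests and reserve memory in large language model (LLM) serving (Shahout et al., 2025). This length is random even when the prefix is fixed, and its distribution can be heavy-tailed (Wang et al., 2026). Training a distributional forecaster therefore takes many sampled continuations.

BranD (Anonymous, 2026) studies how to spend a budget of such continuations. In a fixed-feature model, it shows that $m_v$ independent futures from an origin $v$ contribute $s_vA_v/m_v$ to the prediction error, where $s_v$ is a sensitivity and $A_v$ is a dispersion. It then chooses the counts to minimize the estimated sum of these terms.

The learner in that problem can do much more than draw direct futures. It can inspect a continuation, branch from a prefix inside it, repeat this recursively, and pool everything it has seen. In rare-event simulation such splitting saves orders of magnitude (Kahn & Harris, 1951; Webber et al., 2020). It is therefore unclear whether $A_v$ is the true price of a length distribution. The question is *how much of this error the best branching strategy could remove*.

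We show that the largest possible saving is an explicit function of the length distribution alone. Our results have three parts:

(i) *The value of branching.* For each model, a convex program gives the exact asymptotic error of the best unbiased strategy.

(ii) *A sharp floor.* We minimize this error over all models with a given length distribution, up to a shift, and obtain a closed form. The extremal models rule out typical lengths first and keep the two tails mixed until the end.

(iii) *Consequences for BranD.* With non-nested origins and log-concave lengths, BranD's allocation with exact dispersions is within a few percent of optimal. With sufficiently heavy tails it can lose a polynomial factor.

Earlier variance bounds for splitting concern particular families of algorithms. Ours cover arbitrary adaptive strategies and the whole CDF. Appendix A gives the comparison.

## 2 Problem Formulation

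This section states the sampling model and identifies our risk with the sampling term in BranD's analysis.

**Models and Continuations.** Prefixes form a finite forest whose roots are prompts. The leaves are completed responses of length at most $C$, and the other nodes are *active*. A model $P$ gives each child $c$ of an active prefix $u$ a probability $P(c\mid u)>0$. We write $w\preceq u$ if $u$ equals or extends $w$. More generally, $P(u\mid w)$ is the probability that a continuation from $w$ passes through $u$, with $P(u\mid u)=1$.

A *call* at an active prefix returns one complete continuation, including all its tokens. A *strategy* makes at most $B$ calls and outputs an estimate. It may place each call at any prefix, using all earlier outcomes and private randomness. It knows the forest but does not see next-token probabilities. An ordinary trajectory whose outcome is used counts as a call at a root.

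**Target and Risk.** Fix a set $\mathcal V$ of active prefixes, called *origins*. They are *non-nested* if none extends another. Let $R_v$ be the remaining length from $v$, and put

$$
Y_v=(\mathbb 1\{R_v\le r\})_{r=0}^{C-1},\qquad F_v=\mathbb E[Y_v\mid v],\qquad A(F)=\sum_r F(r)(1-F(r)),\qquad A_v=A(F_v).
$$

Given fixed vectors $a_v$ with $\|a_v\|^2=s_v$, the target and the risk are

$$
T(P)=\sum_{v\in\mathcal V}a_vF_v^\top,\qquad \mathcal R(P)=\mathbb E_P\|\widehat T-T(P)\|^2. \tag{1}
$$

Matrix norms are Frobenius norms, and the variance of a vector is the sum of its coordinate variances. A strategy is *unbiased near $P$* if $\mathbb E_{P'}\widehat T=T(P')$ for all models $P'$ on the same forest in some neighborhood of $P$.

With one origin and $a_v=1$, the risk is the excess continuous ranked probability score (CRPS). In BranD's notation, the choice $a_v=w_v\Sigma_{\rm tr}^{1/2}V^{-1}\mathbf z_v$ gives $T=\Sigma_{\rm tr}^{1/2}\Theta^\circ$, where $\Theta^\circ$ is the ridge fit to exact labels. Direct futures are then unbiased and have risk $\sum_v s_vA_v/m_v$, which is the sampling term in Theorem 1 of that paper. With known dispersions and no cap on the counts, the best allocation has risk between $\mathcal D^2/B$ and $\mathcal D^2/(B-|\mathcal V|)$, where

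$$
\mathcal D=\sum_{v\in\mathcal V}\sqrt{s_vA_v}. \tag{2}
$$

**Key Challenge.** The benefit of branching depends on how the uncertainty about length is resolved along the forest, and the forest is far too large to inspect. A useful limit must hold for every such structure. It must also treat all thresholds $r$ together, since a call that helps one part of the CDF may be wasted on another.

## 3 Our Results

We proceed in three steps. We first characterize the best strategy for a given model (Section 3.1). We then optimize over models with a given length distribution (Section 3.2). Finally, we return to the shared predictor and allow biased estimates (Section 3.3). Proofs are in Appendix B.

### 3.1 The Value of Branching

Let $X_v=a_vY_v^\top$, and let $M_v(u)=\mathbb E[X_v\mid u]$ for $u\succeq v$. The influence of a transition from $u$ to $c$ on the target, and its variance, are

$$
D(u,c)=\sum_{v\in\mathcal V:\,v\preceq u}P(u\mid v)\big(M_v(c)-M_v(u)\big),\qquad \kappa_u=\sum_cP(c\mid u)\|D(u,c)\|^2.
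$$

Let $\mu$ be a probability vector on active prefixes, describing where calls start. The fraction of calls that visit $u$ is $\nu_u=\sum_w\mu_wP(u\mid w)$. With the convention $0/0=0$, define

$$
J(\mu)=\sum_u\frac{\kappa_u}{\nu_u},\qquad \Gamma(P)^2=\min_\mu J(\mu). \tag{3}
$$

**Theorem 1 (Value of branching).**

*(a) For every $B$, every strategy that is unbiased near $P$ has $\mathcal R(P)\ge\Gamma(P)^2/B$.*

*(b) Fix the forest and $\varepsilon\in(0,1)$. For large $B$, there is a strategy that is unbiased for all models, starts calls only at prompts, origins and observed prefixes, and satisfies $\limsup_{B\to\infty}B\,\mathcal R(P)\le\Gamma(P)^2/(1-\varepsilon)$ at every $P$.*

Part (a) needs no large-budget assumption. Part (b) shows that its constant is exact, although the budget at which it is approached depends on the model.

### 3.2 A Floor Determined by the Length Distribution

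Write $\Gamma_v$ for the value of $\Gamma$ when $v$ is the only origin and $a_v=1$. For a length CDF $F$, let $y_r=\min\{F(r),1-F(r)\}$ and define

$$
\boxed{\ \phi(x)=\Big(\sum_r\min\Big\{\frac12,\frac{y_r}{x}\Big\}^2\Big)^{1/2},\qquad \Psi(F)=\int_0^1\phi(x)\,dx.\ } \tag{4}
$$

Direct integration gives $\int_0^1\phi^2=A(F)$. Neither $A$ nor $\Psi$ changes when a constant is added to the length.

**Theorem 2 (Dispersion floor).** *For every model and every origin $v$,*

$$
\Psi(F_v)\le\Gamma_v\le\sqrt{A_v}. \tag{5}
$$

*Conversely, let $F$ be any length CDF and let $N_F=\#\{r:0<F(r)<1\}$. Some model with $F_v=F$ has $\Gamma_v=\sqrt{A(F)}$. If $F(k)=0$ for an integer $k\ge1$, then some model with $F_v=F$ has*

$$
\Gamma_v\le\Psi(F)+\frac{\sqrt{N_F}}{2k}. \tag{6}
$$

Direct sampling pays $\int\phi^2$, while branching pays at least $(\int\phi)^2$. The most that branching can save is thus the gap in a single Cauchy–Schwarz inequality. The condition $F(k)=0$ gives the model $k$ tokens in which to reveal information before it stops. Adding $k$ to the length and letting $k$ grow shows that $\Psi(F)$ is the exact infimum of $\Gamma_v$ over all models and shifts.

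### 3.3 Shared Prediction Error

Let $\eta$ be the largest probability that a continuation from one origin passes through another. It is zero for non-nested origins.

**Theorem 3 (Several origins).** *For every model,*

$$
\sum_v\sqrt{s_v}\big(\Gamma_v-3\eta^{1/3}\sqrt{A_v}\big)\le\Gamma\le\sum_v\sqrt{s_v}\,\Gamma_v. \tag{7}
$$

*In particular, for non-nested origins, every strategy that is unbiased near $P$ satisfies*

$$
\mathcal R(P)\ge\frac1B\Big(\sum_v\sqrt{s_v}\,\Psi(F_v)\Big)^2. \tag{8}
$$

Compared with Eq. (2), the most that any such strategy can achieve is to replace $\sqrt{A_v}$ by $\Psi(F_v)$. Placing an extremal model from Theorem 2 at each origin shows that this replacement is sharp.

Some restriction on overlap is necessary. Suppose that $K$ origins lie on one deterministic stretch of text, with orthonormal $a_v$ and common dispersion $A$. Each call at the first origin labels all of them, so $\Gamma^2\le KA$, whereas $\mathcal D^2=K^2A$.

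A constant estimate is perfect at one model, so a bound for biased strategies must range over a neighborhood. Let $\mathcal N_\delta(P)$ contain the models on the same forest that change the probability of every continuation from every origin by a factor in $[1-\delta,1+\delta]$.

**Theorem 4 (Biased estimates).** *Suppose that the origins are non-nested, and let $0<\delta<1/8$. Every strategy satisfies*

$$
\sup_{P'\in\mathcal N_\delta(P)}\mathcal R(P')\ge\frac{(1-8\delta)\,\Gamma(P)^2}{B+B_0},\qquad B_0=\frac{\pi^2C^3}{4\delta^4}\sum_{v:\,A_v>0}\frac1{\Psi(F_v)^2}. \tag{9}
$$

The burn-in $B_0$ is large, and we have not optimized it. It does not depend on the vocabulary size or on the number of prefixes.

## 4 Examples

In this section, we evaluate the floor for light and heavy tails.

### 4.1 Light Tails

**Proposition 1 (Log-concave lengths).** *Let $F$ be the CDF of $\lceil X\rceil$, where $X$ has a log-concave density on $(0,C)$. Then*

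$$
\Psi(F)^2\ge c_\star\big(A(F)-1\big),\qquad c_\star=\frac23\Big(\int_0^\infty\sqrt{s+\tfrac12}\;e^{-s}ds\Big)^2=0.9137\ldots
$$

*Truncated and dilated Laplace laws show that $c_\star$ cannot be increased.*

Suppose that the origins are non-nested, that each has such a length law, and that $A_v\ge A_{\min}$ for all $v$. By Eq. (8), no unbiased strategy has risk below $c_\star(1-1/A_{\min})\mathcal D^2/B$. Table 1 lists other values of Eq. (4).

**Table 1:** Smallest fraction of the direct-sampling error that can remain. The first two rows are limits under dilation.

| Length law | $\Psi^2/A$ |
|---|---|
| Uniform | $96(1/8-12^{-3/2})^2\approx0.978$ |
| Laplace | $c_\star\approx0.914$ |
| Two equally likely lengths | $1$ |
| Two lengths, the rarer with probability $p$ | $p\log^2\!\big(e/(2p)\big)/(1-p)$ |

### 4.2 Heavy Tails

**Proposition 2 (Power-law lengths).** *Fix $\alpha>0$, and let $R\le C$ satisfy $\mathbb P(R>r)=r^{-\alpha}$ for $1\le r<C$. As $C\to\infty$, the ratio $A/\Psi^2$ has the following order, with constants depending on $\alpha$:*

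| $\alpha>1$ | $\alpha=1$ | $\frac12<\alpha<1$ | $\alpha=\frac12$ | $\alpha<\frac12$ |
|---|---|---|---|---|
| $1$ | $\log C$ | $C^{1-\alpha}$ | $\sqrt C/\log^3C$ | $C^\alpha/\log^2C$ |

*For each $\alpha$, some model with remaining length $R+\lceil\sqrt C\rceil$ has $A_v/\Gamma_v^2$ of this order.*

Within this family, the possible gain is unbounded exactly when the uncapped length has infinite mean.

## 5 Conclusion and Future Work

We identified the largest saving that branching can bring to the estimation of a remaining-length distribution under a call budget. It is governed by $\Psi(F)$, which depends only on the length histogram. For log-concave lengths and non-nested origins, little can be gained over well-allocated direct futures. For very heavy tails, there are models on which direct futures lose a polynomial factor.

These results concern the sampling error of a fixed linear target. They do not limit gains from better features, from access to logits, or from a parametric model known to be correct. A natural next step is a budget counted in tokens, under which late branches are cheaper than early ones.

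## A Related Work and Discussion

**Length Prediction and Rollout Allocation.** BranD optimizes the numbers of direct futures at fixed origins. Dickmann & Schweizer (2016) optimize the number of repetitions after a shared prefix, and Khomich et al. (2026) derive allocation laws for rollout trees in policy-gradient estimation. These works tune a specified estimator. Shi et al. (2026) bound the irreducible error of predicting a realized length, which is separate from the sampling error studied here.

**Splitting.** Melas (1993) treats branching as an optimal design problem. The closest lower bounds we know are those of Webber et al. (2020), who find the best asymptotic variance of weighted ensemble methods for a given chain, and Cérou et al. (2018). The latter show that adaptive multilevel splitting with $N$ particles estimates a probability $p$ with asymptotic variance at least $p^2\log(1/p)/N$, using about $N(1+\log(1/p))$ trajectories. For two-point laws, Theorems 1 and 2 give the sharp product of variance and trajectories over all unbiased strategies and models, namely $p^2\log^2(e/(2p))$. This is strictly smaller than the best product for that algorithm at every $p\le1/2$. Walter (2014) analyzes ideal splitting for tail probabilities and means, including Pareto laws, with a Cramér–Rao bound for that particular sampling scheme.

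**Tools.** Lemma 1 is an equivalence theorem in the style of Kiefer & Wolfowitz (1960). Its constraint is a conditional BMO bound, and the weighted sum in Eq. (12) is familiar from the duality between martingale Hardy and BMO spaces (Garsia, 1973; Herz, 1974). The two-point case is related to sharp John–Nirenberg inequalities (Vasyunin & Volberg, 2014), which we do not use. Theorem 1(a) is a Cramér–Rao argument, and Theorem 4 follows the van Trees method (Gill & Levit, 1995). The main new step is the exact solution of the extremal problem in Theorem 2.

## B Proofs

A *score* $\xi$ assigns to each transition $(u,c)$ an array of the same shape as $T$, with $\sum_cP(c\mid u)\xi(u,c)=0$. Define

$$
[\xi,D]=\sum_{u,c}P(c\mid u)\langle\xi(u,c),D(u,c)\rangle,\qquad \tau_u=\sum_cP(c\mid u)\|\xi(u,c)\|^2,\qquad I_\xi(w)=\sum_uP(u\mid w)\tau_u.
$$

Let $h$ be the sum of $\xi$ over the transitions of a response. Its terms are martingale differences, so $\operatorname{Var}(h\mid w)=I_\xi(w)$.

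### B.1 Dual Form

**Lemma 1 (Duality).** *We have $\Gamma=\max\{[\xi,D]:I_\xi(w)\le1\text{ for all active }w\}$. Some maximizer vanishes at every $u$ with $\kappa_u=0$.*

*Proof.* The function $J$ is lower semicontinuous on the simplex and finite in its interior, so it has a minimizer $\mu$. For a feasible $\xi$, Cauchy–Schwarz gives

$$
[\xi,D]\le\sum_u\sqrt{\kappa_u\tau_u}\le\sqrt{J(\mu)}\Big(\sum_u\nu_u\tau_u\Big)^{1/2}=\Gamma\Big(\sum_w\mu_wI_\xi(w)\Big)^{1/2}\le\Gamma.
$$

Suppose $\Gamma>0$, since otherwise $\xi=0$ is a maximizer. The derivative of $J$ at $\mu$ toward the point mass at $w$ is nonnegative. This means

$$
\sum_{u:\,\kappa_u>0}P(u\mid w)\frac{\kappa_u}{\nu_u^2}\le\Gamma^2.
$$

Hence $\xi(u,c)=D(u,c)/(\Gamma\nu_u)$, taken to be zero where $\kappa_u=0$, is feasible and has $[\xi,D]=\Gamma$. □

### B.2 Proof of Theorem 1

**Lower Bound.** A transcript is the list of starting points and continuations. There are finitely many transcripts. The probability of each is a model-independent factor times the product of the sampled transition probabilities. By Jensen's inequality, we may assume that $\widehat T$ is a function of the transcript.

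Take a maximizer $\xi$ from Lemma 1, and let $S$ be the sum of $\xi$ over all sampled transitions. Given the past, each call contributes mean zero and variance at most one. Thus $\mathbb ES=0$ and $\mathbb E\|S\|^2\le B$.

For a coordinate $i$, consider the models $P_t(c\mid u)=P(c\mid u)(1+t\xi_i(u,c))$ with $t$ small. At $t=0$, the log-likelihood of the transcript has derivative $S_i$. By the product rule, $T_i(P_t)$ has derivative $\sum_{u,c}P(c\mid u)\xi_i(u,c)D_i(u,c)$. Differentiating $\mathbb E_{P_t}\widehat T_i=T_i(P_t)$ and summing over $i$ yields

$$
\mathbb E\langle\widehat T-T,S\rangle=[\xi,D]=\Gamma.
$$

Cauchy–Schwarz proves (a).

**Upper Bound.** Let $\mathcal M$ be the set of $\mu$ that dominate $\varepsilon$ times the uniform distribution on active prefixes. Mixing a minimizer with that distribution shows $\min_{\mathcal M}J\le\Gamma^2/(1-\varepsilon)$.

First make $\lceil\sqrt B\rceil$ calls at each root. If some prefix is still unobserved, use one fresh direct future per origin. This fallback is unbiased, has bounded error, and occurs with probability $e^{-\Omega(\sqrt B)}$.

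Otherwise, choose $\mu\in\mathcal M$ to minimize $J$ for the empirical model. Make $\lfloor\mu_wB'\rfloor$ fresh calls at each active $w$, where $B'$ is the remaining budget. For large $B$, all these counts are positive. Let $N_u$ be the number of second-stage transitions out of $u$, let $\widehat P$ be their empirical frequencies, and output $T(\widehat P)$.

Condition on the first stage. Let $T_j$ be the target of the model that uses $\widehat P$ at depths below $j$ and $P$ elsewhere. Then

$$
T_{j+1}-T_j=\sum_{u\text{ at depth }j}\ \sum_c\big(\widehat P(c\mid u)-P(c\mid u)\big)\widehat D(u,c),
$$

where $\widehat D$ is $D$ with $\widehat P(u\mid v)$ in place of $P(u\mid v)$. The transitions at smaller depths determine $N_u$ and $\widehat D(u,\cdot)$. Given those transitions, the $\widehat P(\cdot\mid u)$ at depth $j$ are independent empirical distributions. So $(T_j)$ is a martingale. The estimate is therefore unbiased, with risk $\sum_u\mathbb E[\widehat\kappa_u/N_u]$, where $\widehat\kappa_u=\sum_cP(c\mid u)\|\widehat D(u,c)\|^2$.

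By Chebyshev's inequality, $N_u/B-\nu_u\to0$ and $\widehat P\to P$ in probability, uniformly over $\mathcal M$. The variables $B\widehat\kappa_u/N_u$ are bounded, so $B$ times the conditional risk is $J(\mu)+o(1)$. Finally, $J$ is bounded and uniformly continuous in the model and in $\mu\in\mathcal M$. Since the first-stage model is consistent, $J(\mu)\to\min_{\mathcal M}J$ in probability. This proves (b). □

### B.3 Proof of Theorem 2

Drop the subscript $v$ from $R$, $Y$, $F$ and $A$, and assume $A>0$, since otherwise all claims are trivial. Put $W(q)=\int_0^q\phi(x)^2dx$. Integrating each term of Eq. (4) gives

$$
W(q)=\sum_r\frac{b_r(q-b_r)}{q},\qquad b_r=\min\{q/2,\,y_r\}. \tag{10}
$$

We first find the event of a given probability on which the length is most uncertain.

**Lemma 2 (Two-tail rearrangement).** *Every event $E$ of probability $q>0$ satisfies $q\operatorname{Var}(Y\mid E)\le W(q)$. If $R=F^{-1}(Z)$ with $Z$ uniform on $(0,1)$, then equality holds for $E=\{Z\le q/2\}\cup\{Z>1-q/2\}$.*

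*Proof.* Let $\beta_r=\mathbb P(E\cap\{R\le r\})$, so that

$$
q\operatorname{Var}(Y\mid E)=\sum_r\frac{\beta_r(q-\beta_r)}{q}.
$$

Since $\beta_r\le F(r)$ and $q-\beta_r\le1-F(r)$, we have $\min\{\beta_r,q-\beta_r\}\le b_r$. The map $b\mapsto b(q-b)$ is symmetric about $q/2$ and increasing on $[0,q/2]$, so Eq. (10) gives the bound. For the stated event, $\min\{\beta_r,q-\beta_r\}=b_r$ at every $r$ simultaneously. □

**Lower Bound.** Fix any $\mu$. For $u\succeq v$, let $\sigma_u^2$ be the variance of the next increment of the martingale $M(u)=\mathbb E[Y\mid u]$. Then $\kappa_u=P(u\mid v)^2\sigma_u^2$, and $\kappa$ vanishes outside the subtree of $v$. Define

$$
n_u=\frac{\nu_u}{P(u\mid v)}=\nu_v+\sum_{v\prec w\preceq u}\frac{\mu_w}{P(w\mid v)}.
$$

Let $u_0=v,u_1,\dots,u_R$ be a random continuation. The sequence $n_{u_t}$, $t<R$, is nondecreasing. Its last value $n_*$ satisfies

$$
\mathbb En_*=\nu_v+\sum_{w\succ v}\mu_w\le1. \tag{11}
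$$

In this notation,

$$
J(\mu)=\mathbb E\sum_{t<R}\frac{\sigma_{u_t}^2}{n_{u_t}}. \tag{12}
$$

For $a>0$, let $\rho_a$ be the first $t<R$ with $n_{u_t}>a$, and let $\rho_a=R$ if there is none. This is a stopping time. Put $E_a=\{\rho_a<R\}=\{n_*>a\}$ and $q(a)=\mathbb P(E_a)$. We use $1/n=\int_0^\infty a^{-2}\mathbb 1\{n\le a\}\,da$, the monotonicity of $n_{u_t}$, and orthogonality of martingale increments to get

$$
J(\mu)=\int_0^\infty\frac1{a^2}\,\mathbb E\sum_{t<\rho_a}\sigma_{u_t}^2\,da=\int_0^\infty\frac{A-\mathbb E\|Y-M(u_{\rho_a})\|^2}{a^2}\,da.
$$

Outside $E_a$, we have $M(u_{\rho_a})=Y$. The event $E_a$ is known at time $\rho_a$, so on $E_a$ the conditional mean $M(u_{\rho_a})$ predicts $Y$ at least as well as the constant $\mathbb E[Y\mid E_a]$. Lemma 2 then gives

$$
\mathbb E\|Y-M(u_{\rho_a})\|^2\le q(a)\operatorname{Var}(Y\mid E_a)\le W(q(a)).
$$

Let $G(x)$ be the Lebesgue measure of $\{a>0:q(a)>x\}$. Since $q$ is nonincreasing, $q(a)\le x$ whenever $a>G(x)$. Using $A=W(1)$ and Tonelli's theorem,

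$$
J(\mu)\ge\int_0^\infty\frac1{a^2}\int_{q(a)}^1\phi(x)^2\,dx\,da\ge\int_0^1\frac{\phi(x)^2}{G(x)}\,dx.
$$

By Eq. (11), $\int_0^1G=\int_0^\infty q=\mathbb En_*\le1$. Cauchy–Schwarz now yields $J(\mu)\ge(\int_0^1\phi)^2=\Psi(F)^2$.

**No Gain.** The point mass at $v$ has $J=A$, which proves the upper bound in Eq. (5). If the first token determines $R$, then $\kappa_v=A$. Since $\nu_v\le1$, such a model has $\Gamma_v^2=A$.

**Largest Gain.** Suppose $F(k)=0$. Draw $Z$ uniformly from $(0,1)$ and set $R=F^{-1}(Z)$, so that $R>k$. For $0\le j\le k$, let $q_j=1-j/k$, and let $E_j$ be the event in Lemma 2 with probability $q_j$. These events are decreasing in $j$.

Let $j$ be the largest index for which $E_j$ occurs, so that $j\le k-1$. The response consists of $j$ copies of a token `wait`, then a token naming $R$, then deterministic filler that ends at length $R$. The law of this response defines a model with $F_v=F$.

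Let $u^{(j)}$ be the prefix consisting of $j$ copies of `wait`. It is reached exactly on $E_j$, and the length is determined at every prefix not of this form. The law of total variance and Lemma 2 give

$$
q_j\sigma^2_{u^{(j)}}=W(q_j)-W(q_{j+1})=:\Delta_j,\qquad 0\le j<k.
$$

Since $\phi$ is nonincreasing, $\Delta_j$ is nondecreasing in $j$. Set

$$
H=\frac1k\sum_{j<k}\sqrt{k\Delta_j},\qquad n_j=\frac{\sqrt{k\Delta_j}}{H},\qquad \mu_{u^{(j)}}=q_j(n_j-n_{j-1}),
$$

with $n_{-1}=0$. The weights are nonnegative and sum to $\frac1k\sum_jn_j=1$. They give $\nu_{u^{(j)}}=q_jn_j$, so $J(\mu)=\sum_j\Delta_j/n_j=H^2$. Finally, with $\phi(0)=\sqrt{N_F}/2$ defined by continuity,

$$
\Gamma_v\le H\le\frac1k\sum_{i=0}^{k-1}\phi(i/k)\le\Psi(F)+\frac{\phi(0)}k.
$$

This is Eq. (6). □

### B.4 Proof of Theorem 3

Write $D=\sum_vD_v$, where $D_v$ is the influence array for the target $a_vF_v^\top$ alone. By Eq. (3), that target has value $\sqrt{s_v}\Gamma_v$. Lemma 1 expresses $\Gamma$ as a maximum of linear functions of $D$, which gives the upper bound.

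For the lower bound, let $t=\eta^{1/3}$. We may assume $t<1$, since otherwise the left side of Eq. (7) is nonpositive. Let $\xi_v$ be a maximizer for $D_v$ that vanishes outside the subtree of $v$. Let $p_u$ be the probability that a continuation from $u$ meets an origin strictly after $u$.

Define the *zone* of $v$ as the set of active $u\succeq v$ such that the path from $v$ to $u$ contains no other origin and has $p\le t$ at all its nodes. The zones are disjoint, and each contains its origin. Let $\xi$ equal $\xi_v$ on the zone of $v$, and let it vanish outside all zones.

Put $I^*=\max_{v\in\mathcal V}I_\xi(v)$. If $w$ lies in a zone, that zone contributes at most one to $I_\xi(w)$. Any other zone is entered through a later origin, so $I_\xi(w)\le1+tI^*$. Taking $w\in\mathcal V$ gives $I^*\le1/(1-t)$. If $w$ lies in no zone, then $I_\xi(w)\le I^*$. Hence $\sqrt{1-t}\,\xi$ is feasible in Lemma 1.

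Call an active node an *exit* of $v$ if it lies outside the zone of $v$ and its parent lies inside. Each exit $e$ is an origin or has $p_e>t$, and a continuation meets at most one exit. Thus $t\sum_eP(e\mid v)\le p_v\le t^3$. If $t=0$, there are no exits. In both cases, $\sum_eP(e\mid v)\le t^2$.

Within the subtree of $v$, the difference $\xi-\xi_v$ is supported at and below the exits. The increments of $M_v$ have total variance $s_vA_v$, so Cauchy–Schwarz gives

$$
\big|[\xi-\xi_v,D_v]\big|\le\sqrt{s_vA_v}\Big(\sum_eP(e\mid v)I_{\xi-\xi_v}(e)\Big)^{1/2}\le t\sqrt{s_vA_v}\Big(1+\frac1{\sqrt{1-t}}\Big).
$$

Summing over $v$ and applying Lemma 1,

$$
\Gamma\ge\sum_v\sqrt{s_v}\big(\sqrt{1-t}\,\Gamma_v-2t\sqrt{A_v}\big).
$$

Now use $\sqrt{1-t}\ge1-t$ and $\Gamma_v\le\sqrt{A_v}$ to obtain Eq. (7). Eq. (8) follows from Theorems 1(a) and 2. □

### B.5 Proof of Theorem 4

We turn the dual maximizers into bounded perturbations and then average over a prior. Origins with $s_vA_v=0$ contribute nothing to $\Gamma$ and are left unperturbed.

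**Bounded Scores.** For each remaining origin, Lemma 1 provides a function $h_v\in\mathbb R^C$ of the continuation with

$$
\mathbb E[h_v\mid v]=0,\qquad \operatorname{Var}(h_v\mid u)\le1\ \text{ for }u\succeq v,\qquad \mathbb E[\langle h_v,Y_v-F_v\rangle\mid v]=\Gamma_v.
$$

Project $h_v$ onto the ball of radius $K_v=\sqrt C/(4\delta\Gamma_v)$, subtract the mean of the result given $v$, and call it $g_v$. Projection is 1-Lipschitz, so $\operatorname{Var}(g_v\mid u)\le1$. Also $\|g_v\|\le2K_v$. The projection moves $h_v$ by $(\|h_v\|-K_v)_+\le\|h_v\|^2/(4K_v)$, and $\|Y_v-F_v\|\le\sqrt C$. Therefore

$$
\mathbb E[\langle g_v,Y_v\rangle\mid v]\ge(1-\delta)\Gamma_v. \tag{13}
$$

**Perturbed Models.** Let $\theta_v\in[-d_v,d_v]^C$, where $d_v=2\delta^2\Gamma_v/C$. Then $2K_v\|\theta_v\|\le\delta$. Define $P_\theta$ by multiplying the probability of each continuation from $v$ by $1+\langle\theta_v,g_v\rangle$, leaving transitions outside these subtrees unchanged. The subtrees are disjoint, so $P_\theta$ is a model in $\mathcal N_\delta(P)$.

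Put $f(x)=x/(1+\langle\theta_v,x\rangle)$. For a call at $u\succeq v$, the gradient of the log-likelihood in $\theta_v$ is $f(g_v)-\mathbb E_\theta[f(g_v)\mid u]$. On the ball of radius $2K_v$, the map $f$ is $(1-\delta)^{-2}$-Lipschitz. The density of $P_\theta(\cdot\mid u)$ relative to $P(\cdot\mid u)$ is at most $(1+\delta)/(1-\delta)$. Hence the gradient has mean squared norm

$$
\operatorname{Var}_\theta(f(g_v)\mid u)\le\frac{1+\delta}{(1-\delta)^5}\operatorname{Var}(g_v\mid u)\le(1-\delta)^{-6}. \tag{14}
$$

Any other call reaches at most one origin, with probabilities that do not depend on $\theta$. It therefore obeys the same bound.

**Averaging over a Prior.** Give the coordinates of $\theta_v$ independent densities $d_v^{-1}\cos^2(\pi x/(2d_v))$, independently across origins. Each has Fisher information $\pi^2/d_v^2$. The total is $\sum_vC\pi^2/d_v^2\le B_0$, because $\Gamma_v\ge\Psi(F_v)$.

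Let $S_v$ be the gradient in $\theta_v$ of the joint log-density of $\theta$ and the transcript. Put $S=\sum_va_vS_v^\top/\sqrt{s_v}$. The prior terms and the terms from successive calls are centered and mutually orthogonal, and each call involves at most one origin. By Eq. (14),

$$
\mathbb E\|S\|^2\le(1-\delta)^{-6}B+B_0.
$$

We have $F_v(P_\theta)=F_v+\mathbb E[Y_vg_v^\top\mid v]\,\theta_v$, and the prior vanishes on the boundary. Integration by parts, Eq. (13) and Theorem 3 give

$$
\mathbb E\langle\widehat T-T(P_\theta),S\rangle=\sum_v\sqrt{s_v}\,\mathbb E[\langle g_v,Y_v\rangle\mid v]\ge(1-\delta)\Gamma.
$$

By Cauchy–Schwarz, the average risk is at least $(1-\delta)^8\Gamma^2/(B+B_0)$. Since $(1-\delta)^8\ge1-8\delta$, Eq. (9) follows. □

### B.6 Proofs of the Propositions

*Proof of Proposition 1.* Let $Q$ be the quantile function of $X$, and put

$$
\lambda(s)=Q(1-e^{-s}/2)-Q(e^{-s}/2),\qquad \chi(s)=\frac12\int_0^\infty e^{-2t}\lambda(s+t)\,dt.
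$$

A log-concave density has a log-concave CDF and a log-concave survival function (Bagnoli & Bergstrom, 2005). Hence $\lambda$ is concave and nondecreasing, with $\lambda(0)=0$. The function $\chi$ is then concave and nondecreasing as well.

Eq. (4) can be written as

$$
\phi(x)^2=x^{-2}\int_0^{x/2}2y\,\#\{r:y_r>y\}\,dy.
$$

The count is the number of integers in $(Q(y),Q(1-y))$, which differs from the length of that interval by at most one. Substituting $y=e^{-s-t}/2$ gives

$$
|\phi(e^{-s})^2-\chi(s)|\le\tfrac14. \tag{15}
$$

Let $\widetilde A=\int_0^\infty\chi(s)e^{-s}ds$ and $\widetilde\Psi=\int_0^\infty\sqrt{\chi(s)}\,e^{-s}ds$.

Since $\chi'=2\chi-\lambda/2$, we have $\chi'(0)=2\chi(0)$. Concavity then gives

$$
\chi(s)\ge\chi(0)+s\chi'(s)\ge(s+\tfrac12)\chi'(s),
$$

so $\chi(s)/(s+\frac12)$ is nonincreasing. Let $\chi_0(s)=\frac23\widetilde A(s+\frac12)$, which has the same integral as $\chi$ against $e^{-s}$. There is thus a point $s_0$ with $\chi\ge\chi_0$ before it and $\chi\le\chi_0$ after it. Because $\sqrt\chi+\sqrt{\chi_0}$ is increasing,

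$$
\sqrt{\chi(s)}-\sqrt{\chi_0(s)}\ge\frac{\chi(s)-\chi_0(s)}{\sqrt{\chi(s_0)}+\sqrt{\chi_0(s_0)}}\qquad\text{for all }s.
$$

Integrating against $e^{-s}$ yields $\widetilde\Psi^2\ge c_\star\widetilde A$.

It remains to account for rounding. We have $\chi\ge\chi(0)\ge\chi_0(0)=\widetilde A/3$. So Eq. (15) gives $\phi(e^{-s})^2\ge(1-3/(4\widetilde A))\chi(s)$ and $A\le\widetilde A+1/4$. If $\widetilde A>3/4$, then

$$
\Psi^2\ge c_\star(\widetilde A-3/4)\ge c_\star(A-1).
$$

Otherwise $A\le1$ and the claim is trivial.

For the standard Laplace law, $\lambda(s)=2s$ and $\chi=\chi_0$. Symmetric truncations recover this value in the limit by monotone convergence. Dilating a truncation multiplies $\chi$ by the dilation factor, which makes the error in Eq. (15) negligible. Hence $c_\star$ is sharp. □

*Proof of Proposition 2.* For $2\le r<C$, we have $y_r\asymp r^{-\alpha}$, and $y_r=0$ otherwise. Therefore

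$$
A\asymp\sum_{2\le r<C}r^{-\alpha},\qquad \phi(x)^2\asymp\sum_{2\le r<C}\min\{1,\,r^{-2\alpha}x^{-2}\}.
$$

For $x\le C^{-\alpha}$, this gives $\phi(x)^2\asymp C$. For $C^{-\alpha}<x\le1$, split the sum at $r=x^{-1/\alpha}$. The resulting orders of $\phi(x)^2$, and those of $\Psi$ after integration, are

$$
\phi(x)^2\asymp\begin{cases}x^{-1/\alpha},&\alpha>\frac12,\\ x^{-2}\big(1+\log(Cx^2)\big),&\alpha=\frac12,\\ C^{1-2\alpha}x^{-2},&\alpha<\frac12,\end{cases}\qquad
\Psi\asymp\begin{cases}1,&\alpha>\frac12,\\ \log^{3/2}C,&\alpha=\frac12,\\ C^{1/2-\alpha}\log C,&\alpha<\frac12.\end{cases}
$$

The dispersion $A$ has order $1$, $\log C$ or $C^{1-\alpha}$ according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. Dividing gives the stated ratios. For the shifted law, Eq. (6) with $k=\lceil\sqrt C\rceil$ gives a model with $\Psi\le\Gamma_v\le\Psi+1/2$. Since $\Psi$ is bounded below by a positive constant depending only on $\alpha$, this model has $\Gamma_v\asymp\Psi$. □
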